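\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\C}[1]{\mathcal{C}(#1)}
\newcommand{\TX}{\mathcal{T}(\mathcal{X})}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\im}{\operatorname{im}}

\title{A Flat Triangular Form with Any Number of Inputs\\ and Input Chains of Unequal Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a structurally flat triangular form for affine input systems with any number of inputs greater than one. It consists of a chained subsystem, integrator chains at its top variables, and input chains of arbitrary lengths, where shorter input chains may act on longer ones. Local static feedback equivalence to this form is characterized by the existence of a sequence of distributions. Under a nondegeneracy assumption, and at generic points, this sequence is one of finitely many that are computed by differentiation and algebraic operations. The assumption holds automatically if the distinguished input has a shortest input chain and the chained subsystem is multi-chained with chains of length at least four (at least three, if the input chains are pure integrator chains). At most two sequences then have to be checked.
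\end{abstract}

\section{Introduction}

Flatness, introduced by \citet{FLMR}, reduces trajectory planning and tracking to computations with freely assignable functions. A system $\dot x=f(x,u)$ is flat if $x$ and $u$ can be expressed locally by $\dim(u)$ differentially independent functions of $x,u,\dot u,\ldots$ and finitely many of their time derivatives. Verifiable criteria are known for particular classes, among them static feedback linearizable systems \citep{JR,HS}, driftless systems with two inputs \citep{MR}, and systems that require a dynamic extension of dimension one or two \citep{NR,GKS23}.

Further criteria come from structurally flat triangular forms, see e.g.\ \citet{BBZBK} and \citet{SS}. The chained form with a compatible drift, called extended chained form, is characterized in \citet{SPR}. Its analogue with several chains of equal length is treated in \citet{LNR}, and driftless chains of unequal lengths in \citet{V}. \citet{GKS20} attach integrator chains to the top variables and to the two inputs of the extended chained form. They characterize the result when the two input chains are equally long, and leave unequal lengths open. A difference of one is treated in \citet{GKS22}. \citet{HGS25b} extend both results to three or more inputs. There, all input chains have the same length, except that the chain of one distinguished input may be shorter by one, and the case of arbitrary lengths is described as apparently intractable. More general forms for two and three inputs are characterized in \citet{GKS24} and \citet{HGS26}, but only when a flat output is given. The two-input algorithms of \citet{HGS25a} and \citet{NRL} yield candidates for flat outputs and sufficient conditions, respectively.

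We consider affine input systems (AI-systems) with any number of inputs greater than one, and a form in which the input chains have arbitrary lengths and the chained subsystem may have chains of unequal lengths. Theorem~\ref{thm:1} characterizes this form, at any given point, by the existence of a sequence of distributions. Theorem~\ref{thm:2} turns this into a finite test at generic points, provided that the form is nondegenerate. Proposition~\ref{prop:3} shows that nondegeneracy is automatic when the distinguished input has a shortest chain and the chained subsystem is long enough, however much the input chains differ. Apart from static feedback linearizable cases, the test covers the forms characterized in \citet{GKS20,GKS22} and \citet{HGS25b}. We do not obtain a finite test for degenerate forms, see Section~\ref{se:remarks}.

\section{Notation}

All objects are smooth and all statements are local, near a point $x^*$ of an $n$-dimensional manifold $\mathcal X$. A distribution is \emph{regular} if its dimension is constant near $x^*$. We write $E^{(1)}=E+[E,E]$, and $\C{E}$ for the Cauchy characteristic distribution, spanned by the $v\in E$ with $[v,E]\subset E$. The bracket induces the pointwise skew-symmetric map $\Omega_E(v,v')=[v,v'] \bmod E$ on $E$. Its kernel is $\C{E}$ and its values span $E^{(1)}/E$. A \emph{scalar component} of a vector-valued map is its composition with a linear form, and a \emph{hyperplane} of $E$ is a subdistribution of corank one. We consider AI-systems
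\begin{equation}\label{eq:sys}
\dot x=a(x)+b_0(x)u^0+\dots+b_m(x)u^m,\qquad m\geq1,
\end{equation}
whose input distribution $D=\Span{b_0,\dots,b_m}$ has dimension $m+1$. Two AI-systems are static feedback equivalent (SFE) if a diffeomorphism maps the affine distribution $a+D$ of one to that of the other.

\section{Known results}\label{se:known}

We use the following theorem of \citet{JR} and \citet{HS}. Let $G_0$ be the input distribution of an AI-system with drift $a$, and let $G_{i+1}=G_i+[a,G_i]$. If all $G_i$ are regular and involutive and one of them equals $\TX$, then the system is locally SFE to a Brunovsky form, i.e.\ to decoupled integrator chains.

We also use two known ways of finding hyperplanes. First, let $E$ be involutive and let $\hat E=E+[a,E]$ be regular. Then
\[
q_E(v,v')=[v,[a,v']] \bmod \hat E,\qquad v,v'\in E,
\]
is bilinear over functions and does not change when a section of $E$ is added to $a$. It is symmetric by the Jacobi identity. If $q_E\neq0$, a hyperplane on which $q_E$ vanishes is the zero set of a real linear factor of any nonzero scalar component of $q_E(v,v)$, so there are at most two. This quadratic condition appears in \citet{GKS22} and \citet{HGS25b}, and \citet{HGS25a} apply it repeatedly.

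Second, let $F=E\cap\ker\ell$ be an involutive hyperplane of $E$. Every scalar component of $\Omega_E$ then has the form $\ell\wedge\mu$. Hence, if $\dim E^{(1)}\geq\dim E+2$, then $F$ is the sum of the kernels of any two independent scalar components. This goes back to \citet{B}, see also \citet{PR}.

\section{Flat triangular form with input chains of unequal lengths}

We consider the form
\begin{equation}\label{eq:form}
\dot x_1=f_1(x_1,y),\qquad \dot x_2=f_2(x_1,x_2,w),\qquad \dot x_3=f_3(x_1,x_2,x_3,u).
\end{equation}
Here $x_2=(z^0,z_1,\dots,z_k)$ with $k\geq2$, $z_i\in\mathbb R^{p_i}$ and $p_1=m$, and $y=(z^0,z_k)$ are the top variables of $x_2$. The $x_1$-subsystem is in Brunovsky form: each component of $y$ drives an integrator chain of arbitrary length, possibly zero.

With $\bar z_i=(x_1,z^0,z_i,\dots,z_k)$, the $x_2$-subsystem reads
\begin{equation}\label{eq:f2}
f_2:\quad
\begin{aligned}
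\dot z^0&=w^0,\\
\dot z_{i+1}&=\alpha_i(\bar z_i)+\beta_i(\bar z_i)\,w^0,\qquad i=1,\dots,k-1,\\
\dot z_1&=(w^1,\dots,w^m).
\end{aligned}
\end{equation}
We call $w^0$ the distinguished input. The matrices $A_i=\partial_{z_i}\alpha_i$ and $B_i=\partial_{z_i}\beta_i$ are required to satisfy
\begin{equation}\label{eq:rank}
\operatorname{rank}B_i=\mathrm{const}\geq1,\qquad \im B_i+A_i(\ker B_i)=\mathbb R^{p_{i+1}}.
\end{equation}
The form is \emph{multi-chained} if $\beta_i=(z_i^1,\dots,z_i^{p_{i+1}})$ for all $i$. Then \eqref{eq:rank} holds for every drift, and the $j$-th chain has length $\#\{i:p_i\geq j\}$. Condition \eqref{eq:rank} also permits some chains to contain ordinary integrators.

For the $x_3$-subsystem, fix integers $d\geq0$ and $e_0,\dots,e_m\geq0$ with $\min_je_j=0$. Put $e=\max_je_j$ and $J_s=\{l:e_l<s\}$. The input chain of $w^j$ has the $e_j+d$ states $\zeta^j_{e_j},\dots,\zeta^j_1,\eta^j_d,\dots,\eta^j_1$. Write $\zeta^j_{e_j+1}$ for the component of $(z^0,z_1)$ whose derivative is $w^j$, and put $\eta_0=u$. Then
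\begin{equation}\label{eq:f3}
f_3:\quad
\begin{aligned}
\dot\zeta^j_{s+1}&=\zeta^j_s+\textstyle\sum_{l\in J_s}g^j_{s,l}\,w^l, && s=1,\dots,e_j,\\
\dot\zeta^j_1&=\eta^j_d,\\
\dot\eta^j_i&=\eta^j_{i-1}, && i=1,\dots,d.
\end{aligned}
\end{equation}
With the blocks $\zeta_s=(\zeta_s^j)_{j\notin J_s}$, the $g^j_{s,l}$ are arbitrary functions of $x_1,x_2,\zeta_{s+1},\dots,\zeta_e$. The equation for $\dot\zeta^j_{e_j+1}$ defines $w^j$ in terms of the $w^l$ with shorter chains, so \eqref{eq:form} is an explicit AI-system. If all $g^j_{s,l}$ vanish, the input chains are pure integrator chains of lengths $d+e_j$.

\begin{lem}\label{lem:flat}
At every state, the system \eqref{eq:form} is flat for all but finitely many values of $w^0$.
\end{lem}
\begin{proof}
Write $\mathbb R^{p_i}=V\oplus\ker B_i$ and divide the restriction of $A_i+w^0B_i$ to $V$ by $w^0$. As $w^0\to\infty$, the resulting map tends to $(B_i|_V,A_i|_{\ker B_i})$, which is onto by \eqref{eq:rank}. So some $p_{i+1}\times p_{i+1}$ minor of $A_i+w^0B_i$ is a nonzero polynomial in $w^0$.

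Take as outputs the $p_i-p_{i+1}$ components of $z_i$ outside this minor, for $i<k$, and the top variable of each chain driven by $y$ (the component of $y$ itself for length zero). These are $m+1$ functions. They determine $x_1$, $y$ and $w^0$. Where the minors do not vanish, the implicit function theorem applied to \eqref{eq:f2} gives $z_{k-1},\dots,z_1$ and $w$. Then \eqref{eq:f3} gives $\zeta_e,\dots,\zeta_1,\eta,u$. No constraint on the outputs arises, so they are differentially independent.
\end{proof}

Deleting $\eta$ and $\zeta_1,\dots,\zeta_{s-1}$ leaves an AI-system $\Sigma_s$, $s=1,\dots,e+1$. Its inputs are $\dot\zeta^j_s$, $j\notin J_s$, and $w^l$, $l\in J_s$, and we denote its input distribution by $\mathcal D_s$. Always $\Span{\partial_{\zeta_s}}\subset\C{\mathcal D_s}$ for $s\leq e$. In particular, $\mathcal D_s$ is involutive if $|J_s|=1$.

\begin{defn}
The form \eqref{eq:form} is \emph{nondegenerate} if, on a dense open set and for $s=1,\dots,e$, we have $q_{\mathcal D_s}\neq0$ when $|J_s|=1$, and $\C{\mathcal D_s}=\Span{\partial_{\zeta_s}}$ when $|J_s|\geq2$.
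\end{defn}

A motivating example is a rigid body with one thrust and three torques, one of which acts through an additional integrator:
\begin{equation}\label{eq:body}
\dot\xi=\nu,\quad \dot\nu=u^0\rho_3+\mathrm{const},\quad \dot R=R\hat\omega,\quad \dot\omega=\chi(\omega)+(u^1,\tau,u^3),\quad \dot\tau=u^2.
\end{equation}
Here $R=(\rho_1,\rho_2,\rho_3)\in SO(3)$, and $\chi$ is the gyroscopic term. In Section~\ref{se:examples} we find that \eqref{eq:body} is SFE to \eqref{eq:form} with $(e_0,\dots,e_3)=(0,1,2,1)$, but not to the forms characterized in \citet{HGS25b}.

\section{Characterization of the triangular form}

\begin{thm}\label{thm:1}
Let $d,e\geq0$ and $k\geq2$, and put $r=d+e$ and $N=r+k-1$. The system \eqref{eq:sys} is SFE near $x^*$ to a form \eqref{eq:form} with these integers if and only if there are regular distributions $D=E_1\subset\dots\subset E_{N+1}$ and regular involutive distributions $0=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_N$, with $F_i\subset E_i$, such that:
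\begin{enumerate}[label=(\alph*)]
\item $F_i\subset\C{E_{i+1}}$ and $[a,F_i]\subset E_{i+1}$ for $1\leq i\leq N$.
\item For $1\leq i\leq r$,
\[
F_i\subset\C{E_i},\qquad E_{i+1}=E_i+[a,F_i],\qquad \dim E_{i+1}=\dim F_i+m+1.
\]
Moreover, $F_i=E_i$ for $i\leq d$, and $F_i=E_i\cap F_r\neq E_i$ pointwise for $d<i\leq r$.
\item For $r<i\leq N$, $F_i$ is a hyperplane of $E_i$, the distribution $E_i^{(1)}\neq E_i$ is regular, and
\[
E_{i+1}=E_i^{(1)}+[a,\C{E_i}].
\]
Moreover, $E_{r+1}\not\subset F_N$ at $x^*$.
\item The distributions $G_0=E_{N+1}$ and $G_{i+1}=G_i+[a,G_i]$ are regular and involutive, and one of them equals $\TX$.
\end{enumerate}
Forms with $e_0=0$ correspond to sequences with $E_{d+1}\not\subset F_N$ at $x^*$. Multi-chained forms correspond to sequences with $E_{i+1}=E_i^{(1)}$ for $r<i\leq N$.
\end{thm}

The proof is given in Section~\ref{se:proof}. The distribution $F_i$ is spanned by the coordinate vector fields of the first $i$ blocks in the list
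\begin{equation}\label{eq:blocks}
\eta_1,\dots,\eta_d,\ \zeta_1,\dots,\zeta_e,\ z_1,\dots,z_k .
\end{equation}
Item (a) says that removing these blocks leaves an AI-system with input distribution $E_{i+1}/F_i$. Stepwise reductions of this kind are also used in \citet{SS}. Item (b) describes the input chains, item (c) the chained subsystem, and item (d) the $x_1$-subsystem. As it stands, the theorem is an existence statement. We now compute the distributions.

\subsection{Determining the distributions}\label{se:construction}

Start with $E_1=D$ and carry out the following phases in order. A branch is abandoned if a step is impossible, if $F_i$ is not involutive, or if $F_i$ does not strictly contain $F_{i-1}$.
\begin{enumerate}[label=\arabic*.]
\item As long as $E_i$ is involutive and $q_{E_i}=0$, put $F_i=E_i$ and $E_{i+1}=E_i+[a,E_i]$. The number of these steps is $d$.
\item As long as $E_i$ is involutive, take a nonzero scalar component of $q_{E_i}(v,v)$, let $F_i$ be the zero set of one of its real linear factors, and put $E_{i+1}=E_i+[a,F_i]$.
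\item Perform any number of steps $F_i=\C{E_i}\neq E_i$, $E_{i+1}=E_i+[a,F_i]$. The total number of steps so far is $r$.
\item Put $E_{i+1}=E_i^{(1)}+[a,\C{E_i}]$ for $i>r$, until an involutive $E_{N+1}$ is reached. Put $F_i=E_i\cap\C{E_{i+1}}$ for $r<i<N$.
\item If $\dim E_N^{(1)}\geq\dim E_N+2$, compute $F_N$ from $\Omega_{E_N}$ as in Section~\ref{se:known}. Otherwise let $K=\{v\in E_N:[a,v]\in E_{N+1}\}$, and put $F_N=K$ if $K\neq E_N$. If $K=E_N$, require $\C{E_N}$ to have corank two in $E_N$. Take for $F_N$ the preimage of any line field in the projection of $E_N$ along $\C{E_N}$, subject to the following: at $x^*$, $F_N$ does not contain the first $E_i$ that is not contained in $\C{E_N}$.
\end{enumerate}
In the last case the choice of $F_N$ does not affect the conditions of Theorem~\ref{thm:1}, so $F_N$ need not be computed. A point is called \emph{generic} if all ranks occurring in this construction are locally constant there. Generic points form a dense open set.

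\begin{thm}\label{thm:2}
At a generic point the construction yields at most $2n$ sequences, by differentiation and algebraic operations only. The system \eqref{eq:sys} is SFE near this point to a nondegenerate form \eqref{eq:form} if and only if one of these sequences satisfies (a)--(d).
\end{thm}

Nondegeneracy often follows from the lengths alone. Let $b^c=\partial_{z^0}+\sum_i\beta_i\partial_{z_{i+1}}$ and $\epsilon=\min_{j\geq1}e_j$, and consider the properties
\begin{itemize}
\item[(P1)] $\Lie_{b^c}f_1\neq0$ on a dense set;
\item[(P2)] $e_j=\epsilon$ for at least two indices $j\geq1$.
\end{itemize}
For a multi-chained form, (P1) just means $\dim(x_1)\geq1$.

\begin{prop}\label{prop:3}
Let $e_0=0$, and let $B_1,\dots,B_{\kappa-1}$ be invertible for some $2\leq\kappa\leq k$. Then \eqref{eq:form} is nondegenerate in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\epsilon=0$, or $\kappa\geq4$;
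\item $\kappa=3$, and (P1) or (P2) holds, or $\epsilon=1$, or all $g^j_{\epsilon-1,0}$ vanish;
\item $\kappa=2$ and $\epsilon=1$, and (P1) or (P2) holds, or $m\geq2$ and all $g^j_{s,l}$ vanish.
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{ap}. For a multi-chained form one can take for $\kappa$ the length of the shortest chain in $x_2$, provided that this length is at least two. If $B_1$ is invertible, then $r$ is the first index $i\geq d$ with $\C{E_{i+1}}=F_i$, by (b) and \eqref{eq:cauchy} below. Phase~3 then involves no choice, and at most two sequences remain. We thus obtain a test without any nondegeneracy assumption.

\begin{cor}
At a generic point, \eqref{eq:sys} is SFE to a multi-chained form \eqref{eq:form} with $e_0=0$ and all chains in $x_2$ of length at least four if and only if one of these at most two sequences satisfies (a)--(d) and
\[
E_{d+1}\not\subset F_N,\qquad E_{i+1}=E_i^{(1)}\ \ (r<i\leq N),\qquad N\geq r+3,\qquad \dim E_{r+4}=\dim E_{r+1}+3m .
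\]
For chains of length at least three and $\dim(x_1)\geq1$, replace the last two conditions by $N\geq r+2$, $\dim E_{r+3}=\dim E_{r+1}+2m$ and $G_0\neq\TX$.
\end{cor}

\subsection{Determining flat outputs}

The flat outputs of Lemma~\ref{lem:flat} are obtained by integrating involutive distributions only, and the $x_3$-subsystem need not be transformed. The top variables of $x_1$ follow from the $G_i$ as in static feedback linearization. The remaining components of $y$ complete $x_1$ and the inputs of the $x_1$-subsystem to a full set of first integrals of $F_N$. If $p_i>p_{i+1}$, one adds $p_i-p_{i+1}$ first integrals of $F_{r+i-1}$, chosen as in the proof of Lemma~\ref{lem:flat}.

\subsection{Remarks and limitations}\label{se:remarks}

For $m=1$, every form \eqref{eq:form} can be made multi-chained. The case $e=0$ is the form of \citet{GKS20}, with $n_2=k+1$ and $n_3=d$. The case $(e_0,e_1)=(0,1)$ is that of \citet{GKS22}. It is covered by Proposition~\ref{prop:3} unless $k=2$ and $\dim(x_1)=0$, when it is generically static feedback linearizable. The forms $\mathrm{TF}_s$ of \citet{HGS25b}, characterized there for $s\leq1$, have $e_0=0$ and $e_1=\dots=e_m=s$. By (P2), our test detects them for $s\leq1$ and, if $k\geq3$, for every $s$. As in these two later works, the functions $g^j_{s,l}$ are part of the form. We do not decide whether they can be removed.

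For two inputs and pure integrator chains, $e_0=0$ is no restriction at generic points. If the chain of $w^0$ is the longer one, replace $z_1$ and the chain of $w^1$ by $\dot z_2=\alpha_1+z_1w^0$ and its derivatives. This lowers $k$ by one and lengthens the chain of $w^1$ by one. Repeating the step leads to equal lengths or to a Brunovsky form. Hence, for $n_2\geq4$, the form of \citet{GKS20} with input chains of any two lengths either passes our test or is static feedback linearizable.

Theorems~\ref{thm:1} and~\ref{thm:2} remain true for an arbitrary function $f_1(x_1,y)$ if (d) is reduced to the involutivity of $G_0$. In Step~2 below, one then takes any full set of first integrals of $G_0$ for $x_1$. At generic points the whole system is flat if the $x_1$-subsystem with input $y$ is flat, so the test can be applied repeatedly to cascades.

For degenerate forms we have no finite test. They can occur when $k=2$ and $\epsilon\geq2$, and when $e_0>0$. For instance,
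\[
\ddot\xi^0=u^0,\qquad \ddot\xi^1=z\,u^0,\qquad \dddot z=u^1
\]
has the form \eqref{eq:form} with $k=e=2$, but $q_D=0$. The construction gives $d=r=1$, $N=2$ and $K=E_1$, which has corank two in $E_2$, so (c) fails. Nondegeneracy therefore cannot be dropped from Theorem~\ref{thm:2}.

\subsection{Proofs of Theorems~\ref{thm:1} and~\ref{thm:2}}\label{se:proof}

We need two lemmas. The first is standard.

\begin{lem}\label{lem:quot}
Let $F\subset\C{E}$ be involutive, with $F$ and $E$ regular. Then $E$ projects to the local leaf space $\mathcal X/F$. If $[a,F]\subset E$, so does the affine distribution $a+E$.
\end{lem}
\begin{proof}
Choose coordinates $(\bar x,\zeta)$ with $F=\Span{\partial_\zeta}$. After permuting $\bar x$, the distribution $E$ is spanned by $F$ and fields $\partial_{\bar x^i}+\sum_{l>p}c_i^l\partial_{\bar x^l}$, $i\leq p$, and $a\equiv\sum_{l>p}c^l\partial_{\bar x^l}\bmod E$. The brackets of these fields with $\partial_\zeta$ lie in $E$ and in $\Span{\partial_{\bar x^l}:l>p}$, so they vanish.
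\end{proof}

\begin{lem}\label{lem:step}
Consider an AI-system with drift $a$ and input distribution $E$ of dimension $m+1$. Let $F\subset\C{E}$ be regular and involutive. Assume that $E^+=E+[a,F]$ has dimension $\dim F+m+1$ and that $F\subset\C{E^+}$. Let $\dot{\bar x}=\bar a+\bar B'v'+\bar B''v''$ be any representation of the projection of $a+E^+$ in which $v''$ restricts to linear coordinates on $E/F\subset E^+/F$. Then there are coordinates $(\bar x,\zeta)$ and a feedback such that the system reads
\[
\dot{\bar x}=\bar a+\bar B'\big(\zeta+g(\bar x)v''\big)+\bar B''v'',\qquad\dot\zeta=u',
\]
with inputs $(u',v'')$. Conversely, for every system of this form, $F=\Span{\partial_\zeta}$ satisfies the assumptions, and $E^+=F+\Span{\bar B',\bar B''}$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:quot}, $E/F$ is the graph $v'=g(\bar x)v''$ of a matrix depending on $\bar x$ only. Since $a\in\bar a+E^+$, there is a unique function $\zeta$ on $\mathcal X$ with $a\equiv\bar a+\bar B'\zeta\bmod E$. It has $m+1-\dim(E/F)=\dim F$ components. For $v\in F$ we get $[v,a]\equiv\bar B'\Lie_v\zeta\bmod E$. As $E^+=E+[a,F]$, the map $\D\zeta|_F$ is onto, hence invertible. So $(\bar x,\zeta)$ are coordinates, and $a+E$ is the set of velocities of the displayed system. The converse follows from $[\partial_\zeta,a]=\bar B'$.
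\end{proof}

\paragraph{Necessity in Theorem~\ref{thm:1}.}
Consider a system \eqref{eq:form} and define $F_1,\dots,F_{N+1}$ by the list \eqref{eq:blocks}. For $i\leq r$, let $E_{i+1}$ be the sum of $F_i$ and the input distribution of the system left after deleting the first $i$ blocks. Put
\begin{equation}\label{eq:E}
E_{r+i}=F_{r+i}+\Span{b^c},\qquad i=1,\dots,k,
\end{equation}
which is consistent for $i=1$. We call this the \emph{associated sequence} of the form.

\emph{Items (a) and (b) for $i\leq r$.} Each of the first $r$ blocks is attached as in Lemma~\ref{lem:step}, with $v''$ empty for $\eta_i$ and $v''=(w^l)_{l\in J_s}$ for $\zeta_s$. This gives all conditions except $F_i=E_i\cap F_r\neq E_i$. For the latter, note that $J_s\neq\emptyset$. The differentials of the variables $\zeta^l_{e_l+1}$, $l\in J_s$, are linear coordinates on $E_{d+s}/F_{d+s}$, and they annihilate $F_r$.

\emph{Items (a) and (c) for $i>r$.} These conditions do not change when a section of $E_{r+1}$ is added to the drift. So we may use the drift $a^c=f_1\partial_{x_1}+\sum_i\alpha_i\partial_{z_{i+1}}$. For $v\in F_{r+i}$ and $i<k$, the triangular dependence in \eqref{eq:f2} gives
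\begin{equation}\label{eq:brackets}
[v,b^c]\equiv\big(B_i\,\D z_i(v)\big)\partial_{z_{i+1}},\qquad [v,a^c]\equiv\big(A_i\,\D z_i(v)\big)\partial_{z_{i+1}}\quad\bmod F_{r+i}.
\end{equation}
This proves (a). Since $B_i\neq0$, it also shows, with the obvious identifications, that
\begin{equation}\label{eq:cauchy}
E_{r+i}^{(1)}=E_{r+i}+\im B_i,\qquad \C{E_{r+i}}=F_{r+i-1}+\ker B_i .
\end{equation}
Hence \eqref{eq:rank} is equivalent to the conditions on $E_{r+i}^{(1)}$ and $E_{r+i+1}$ in (c). Finally, $\D z^0$ annihilates $F_N$ but not $b^c$.

\emph{Item (d).} We have $G_0=\Span{\partial_{x_2},\partial_{x_3}}$, and each further $G_i$ adds the next coordinate vector field of every chain in $x_1$ that is not yet exhausted.

If $e_0=0$, then $\D z^0$ does not annihilate $E_{d+1}$. If the form is multi-chained, all $B_i$ are onto, so $E_{i+1}=E_i^{(1)}$ for $r<i\leq N$.

\paragraph{Sufficiency in Theorem~\ref{thm:1}.}
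We construct the coordinates from the top down.

\emph{Step 1.} By (a) and Lemma~\ref{lem:quot}, $a+E_{i+1}$ projects to an AI-system on $\mathcal X/F_i$. For $i\leq r$ it has $m+1$ inputs. The conditions with index greater than $i$, and (d), do not change when a section of $E_{i+1}$ is added to $a$. They therefore hold for the projected system. In Steps 2--4 we work on $\mathcal X/F_r$.

\emph{Step 2.} By (d), the system with drift $a$ and input distribution $G_0$ has Brunovsky coordinates. Let $x_1$ consist of all of them except the last one of each chain, so that $G_0=\ker\D x_1$. Let $\varphi$ consist of the last variables of the chains of length at least two. Then $x_1$ forms integrator chains driven by $\varphi$. Each component of $\varphi$ is $\Lie_ah$ for a component $h$ of $x_1$. For $v\in F_N$ we obtain $\Lie_v\Lie_ah=\Lie_{[v,a]}h=0$, because $[a,F_N]\subset G_0$. Hence $\varphi$ can be completed to functions $y$ such that $(x_1,y)$ is a full set of first integrals of $F_N$.

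Choose $b\in E_{r+1}$ outside $F_N$ at $x^*$, taking it from the image of $E_{d+1}$ if possible. As $b\in G_0$, some component $z^0$ of $y$ satisfies $\Lie_bz^0\neq0$. Call the other components $z_k$.

\emph{Step 3.} By the Frobenius theorem, add blocks $z_{k-1},\dots,z_1$ such that $F_{r+i}=\Span{\partial_{z_1},\dots,\partial_{z_i}}$ for $i<k$. Use the same formula to define $F_{r+k}$. Since the $F_{r+i}$ are hyperplanes,
\[
E_{r+i}=F_{r+i}+\Span{b},\qquad F_{r+i}=E_{r+i}\cap\ker\D z^0,\qquad i=1,\dots,k,
\]
and $p_1=m$. A feedback achieves $\dot z^0=w^0$ and $\dot z_1=(w^1,\dots,w^m)$. The input vector fields become $\partial_{z_1}$ and a field $b^c$ with $\Lie_{b^c}z^0=1$, and the new drift satisfies $\Lie_az^0=0$.

Let $v\in F_{r+i}$ with $i<k$. By (a), the brackets $[v,a]$ and $[v,b^c]$ lie in $E_{r+i+1}$. They annihilate $z^0$, so they lie in $F_{r+i+1}$. Thus $\dot z_l$ does not depend on $z_i$ for $l\geq i+2$, which is the structure \eqref{eq:f2}. By \eqref{eq:brackets} and \eqref{eq:cauchy}, item (c) gives \eqref{eq:rank}.

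\emph{Step 4.} Suppose that $E_{i+1}=E_i^{(1)}$ for $r<i\leq N$. Then all $B_i$ are onto, in any coordinates as in Step~3. For $i=k-1,\dots,1$, introduce $\beta_i$ as the first $p_{i+1}$ components of $z_i$ and repeat the feedback of Step~3. The result is multi-chained.

\emph{Step 5.} Let $U_s$ be the image of $E_{d+s}$ in $E_{r+1}/F_r$ at $x^*$, for $s=1,\dots,e$. By (b), $U_s\cong E_{d+s}/F_{d+s}$, and $0\neq U_1\subset\dots\subset U_e$. Moreover, $\dim U_e=m+1-\dim(F_r/F_{r-1})\leq m$.

The inputs $w^0,\dots,w^m$ are linear coordinates on $E_{r+1}/F_r$. Extending bases successively, choose index sets $J_1\subset\dots\subset J_e$ such that the $w^l$, $l\in J_s$, are coordinates on $U_s$. If $b$ was taken from the image of $E_{d+1}$, we can choose $0\in J_1$. Put $J_{e+1}=\{0,\dots,m\}$ and define the $e_l$ by $J_s=\{l:e_l<s\}$.

\emph{Step 6.} For $s=e,\dots,1$, apply Lemma~\ref{lem:step} to the system on $\mathcal X/F_{d+s-1}$, with $F=F_{d+s}/F_{d+s-1}$. Its projection is $\Sigma_{s+1}$, which is already in the required form, and Step~5 allows us to take $v''=(w^l)_{l\in J_s}$. This produces $\zeta_s$ and the first line of \eqref{eq:f3}. Applying the lemma $d$ more times with $v''$ empty produces $\eta_d,\dots,\eta_1$. The given sequence is the associated sequence of the resulting form. \qed

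\paragraph{Proof of Theorem~\ref{thm:2}.}
Suppose that in Phase~2 the distribution $E_{i+1}$ is again involutive. Then $[E_i,[a,F_i]]\subset E_{i+1}\subset\hat E_i$, so $F_i$ lies in the kernel of $q_{E_i}$. The chosen scalar component is then a multiple of a square, and $F_i$ was unique. Thus Phase~2 branches at most once, into two cases. Phase~3 offers at most $n$ choices, since the $F_i$ increase strictly. This gives the bound $2n$.

If a constructed sequence satisfies (a)--(d), Theorem~\ref{thm:1} yields a form \eqref{eq:form}. It is nondegenerate by the definition of Phases~2 and~3.

Conversely, take the associated sequence of a nondegenerate form. The distribution $E_{d+s}$ is the preimage of $\mathcal D_s$, and $\mathcal C$ and $q$ are compatible with this projection. For $i\leq d$, $E_i$ is involutive and $q_{E_i}=0$ by (a). For $|J_s|=1$, $E_{d+s}$ is involutive and $q_{E_{d+s}}\neq0$. By (a), this map vanishes on the hyperplane $F_{d+s}$. For $|J_s|\geq2$, we have $F_{d+s}=\C{E_{d+s}}\neq E_{d+s}$. The numbers $|J_s|$ are nondecreasing and $E_{r+1}$ is not involutive. Hence the first $r$ steps are produced by Phases 1--3.

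The distributions $E_{r+1},\dots,E_N$ are not involutive, whereas $E_{N+1}$ is. By \eqref{eq:E} and \eqref{eq:cauchy}, $F_i=E_i\cap\C{E_{i+1}}$ for $r<i<N$. So Phase~4 also reproduces the associated sequence.

It remains to consider $F_N$. If $\dim E_N^{(1)}\geq\dim E_N+2$, it is determined as in Section~\ref{se:known}. Otherwise, (a) shows that the hyperplane $F_N$ lies in $K$, so $F_N=K$ unless $K=E_N$. In that last case, \eqref{eq:cauchy} shows that $\C{E_N}$ has corank two and lies in $F_N$. Any hyperplane chosen as in Phase~5 is involutive and contains $F_{N-1}$. It satisfies (a), because $E_{N+1}$ is involutive and $K=E_N$. It does not contain $E_{r+1}$, and if $e_0=0$ it does not contain $E_{d+1}$. It can therefore replace $F_N$. \qed

\section{Examples}\label{se:examples}

\paragraph{Example 1.}
Consider \eqref{eq:body}. Let $X_1,X_2,X_3$ be the left-invariant vector fields with $R\hat\omega=\sum_i\omega^iX_i$, and let $b=\rho_3\partial_\nu$. Then $[X_1,b]=-\rho_2\partial_\nu$, $[X_2,b]=\rho_1\partial_\nu$ and $[X_3,b]=0$. The distribution $E_1=\Span{b,\partial_{\omega^1},\partial_\tau,\partial_{\omega^3}}$ is involutive. For $v$ with coefficients $\lambda^0,\dots,\lambda^3$ in this basis,
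\[
q_{E_1}(v,v)=-2\lambda^0\lambda^1\rho_2\partial_\nu\bmod\hat E_1 .
\]
So $d=0$, and there are two branches. The branch $\lambda^0=0$ gives
\begin{align*}
F_1&=\Span{\partial_{\omega^1},\partial_\tau,\partial_{\omega^3}}, & E_2&=\Span{\partial_\tau,\partial_\omega,b,X_1,X_3},\\
F_2&=\C{E_2}=\Span{\partial_\tau,\partial_\omega}, & E_3&=F_2+\Span{b,X_1,X_2,X_3}.
\end{align*}
With $r=2$, we get the involutive distribution $E_4=E_3+\Span{\partial_\nu}$, the hyperplane $F_3=F_2+\Span{X_1,X_2,X_3}$, and $G_1=\TX$. Items (a)--(d) hold with $k=2$. Since $G_0=\ker\D\xi$ and $p_1-p_2=1$, we recover the well-known flat output consisting of $\xi$ and a yaw angle.

The forms $\mathrm{TF}_0$ and $\mathrm{TF}_1$ of \citet{HGS25b} are nondegenerate. Equivalence to one of them would thus require a branch with $r=1$ and $\dim E_2^{(1)}=\dim E_2+3$. In both branches the dimension grows only by two.

\paragraph{Example 2.}
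Consider a kinematic car with third-order steering dynamics,
\[
\dot\xi^1=u^0\cos\theta,\qquad\dot\xi^2=u^0\sin\theta,\qquad\dot\theta=u^0\tan\phi,\qquad\dddot\phi=u^1,
\]
and let $b$ be the vector field of $u^0$. Where $\dot\phi\neq0$, Phase~2 applies twice, each time with $q_{E_i}(b,b)\neq0$ and a unique hyperplane. We find
\[
F_1=\Span{\partial_{\ddot\phi}},\qquad F_2=F_1+\Span{\partial_{\dot\phi}},\qquad F_3=F_2+\Span{\partial_\phi}.
\]
We may take $F_4=F_3+\Span{\partial_\theta}$. Here $E_i=F_i+\Span{b}$ for $i\leq4$, and $E_5=\TX$. Thus $d=0$, $e=2$ and $k=3$, and $(\xi^1,\xi^2)$ is a flat output. These distributions remain regular at $\dot\phi=0$. So Theorem~\ref{thm:1} also applies at the equilibria, although these are not generic points.

\section{Conclusion}

We have characterized a flat triangular form with any number of inputs and input chains of arbitrary lengths. For nondegenerate forms the characterization is a finite test at generic points. It needs no nondegeneracy assumption when the distinguished input has a shortest chain and the multi-chained subsystem is long enough. The degenerate cases described in Section~\ref{se:remarks} are not settled here.

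\appendix
\section{Proof of Proposition~\ref{prop:3}}\label{ap}

Fix $s\leq e$ and work on the state space of $\Sigma_s$. Denote the images of $E_{r+i}$ there by $\Delta_i$, and keep the names $F_r$, $F_{r+1}$ and $G_0$ for the images of these distributions. Let $b$ be any section of $\Delta_1$ with $\D z^0(b)=1$. By \eqref{eq:brackets}, bracketing with $b$ induces the maps
\begin{equation}\label{eq:inj}
F_{r+1}/F_r\to\Delta_2/\Delta_1,\qquad \Delta_i/\Delta_{i-1}\to\Delta_{i+1}/\Delta_i\quad(2\leq i<\kappa).
\end{equation}
Up to sign they are given by $B_1$ and $B_i$, so they are injective. From now on, $b$ is the input vector field of $w^0$ in $\Sigma_s$.

\paragraph{The case $|J_s|\geq2$.}
The input vector fields $\tilde b_l$ of $w^l$, $l\in J_s\setminus\{0\}$, lie in $F_{r+1}$ and are independent modulo $F_r$. Their mutual brackets lie in $\Delta_1$, whereas the brackets $[\tilde b_l,b]$ are independent modulo $\Delta_1$ by \eqref{eq:inj}. Since $\mathcal D_s\subset\Delta_1$, no nontrivial combination of $b$ and the $\tilde b_l$ is characteristic for $\mathcal D_s$. Hence $\C{\mathcal D_s}=\Span{\partial_{\zeta_s}}$. This settles the proposition for $\epsilon=0$.

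\paragraph{The case $|J_s|=1$, i.e.\ $s\leq\epsilon$.}
We assume that $q_{\mathcal D_s}$ vanishes on an open set and derive a contradiction. Call an index $j\geq1$ minimal if $e_j=\epsilon$. To simplify the notation, suppose that $j=1$ is minimal; the ordering of the indices plays no role.

Put $\theta=\zeta_\epsilon\in\mathbb R^m$, and let $x'$ be the state of $\Sigma_{\epsilon+1}$. Summing over $j=1,\dots,m$, we have
\[
\dot x'=a'+\theta^jb_j'+w^0b',
\]
with vector fields depending on $x'$ only. Here $b'\in\Delta_1$ satisfies $\D z^0(b')=1$, and $b'_j\in F_{r+1}$. The $b_j'$ with minimal $j$ are independent modulo $F_r$. Put
\[
h=[a',b'],\qquad c_j=[b_j',b']\in\Delta_2,\qquad\gamma^j=\Lie_b\theta^j .
\]
Thus $\gamma^j=g^j_{\epsilon-1,0}$ if $s<\epsilon$, and $\gamma^j=0$ if $s=\epsilon$. By \eqref{eq:inj}, the $c_j$ with minimal $j$ are independent modulo $\Delta_1$. The $x'$-component of $[a,b]$ is $h+\theta^jc_j-\gamma^jb'_j$. Consequently,
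\[
[a,b]\equiv h+\theta^jc_j,\qquad [b,[a,b]]\equiv[b',h]+\theta^j[b',c_j]+2\gamma^jc_j\quad\bmod\Delta_1 .
\]
We also have
\[
\hat{\mathcal D}_s\subset\Delta_1+\Span{[a,b]},\qquad [a,b]\equiv-(\Lie_{b^c}f_1)\,\partial_{x_1}\bmod G_0 .
\]

\emph{Let $\kappa\geq3$.} From $q_{\mathcal D_s}(b,b)=0$ we obtain, at each point, a number $\lambda$ with
\begin{equation}\label{eq:deg}
[b',h]+\theta^j[b',c_j]+2\gamma^jc_j\equiv\lambda\,(h+\theta^jc_j)\quad\bmod\Delta_1 .
\end{equation}
Modulo $\Delta_2$ this reads $[b',h]+\theta^j[b',c_j]\equiv\lambda h$. By \eqref{eq:inj}, the fields $[b',c_j]\in\Delta_3$ with minimal $j$ are independent modulo $\Delta_2$. Now vary $\theta$ with all other variables fixed. It follows that $h\notin\Delta_2$ and that $\lambda=\lambda_0+\lambda_j\theta^j$, where
\[
[b',h]\equiv\lambda_0h,\qquad [b',c_j]\equiv\lambda_jh\quad\bmod\Delta_2,\qquad\lambda_1\neq0 .
\]
In particular, $h\in\Delta_3\setminus\Delta_2$. Each hypothesis now gives a contradiction.
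\begin{itemize}
\item If $\kappa\geq4$, then \eqref{eq:inj} gives $[b',h]\notin\Delta_3$, although $[b',h]\equiv\lambda_0h\bmod\Delta_2$.
\item Property (P1) fails, because $[a,b]\in\Delta_3\subset G_0$.
\item Property (P2) fails, because all $[b',c_j]$ are multiples of $h$ modulo $\Delta_2$.
\item If $\epsilon=1$, or if all $g^j_{\epsilon-1,0}$ vanish, then $\gamma=0$. The left side of \eqref{eq:deg} is then affine in $\theta$. On the right side, $(\theta^1)^2$ has the coefficient $\lambda_1c_1\notin\Delta_1$.
\end{itemize}
This proves (i) and (ii).

\emph{Let $\kappa=2$ and $s=\epsilon=1$.} Now $q_{\mathcal D_1}(b,\partial_{\theta^j})=c_j\bmod\hat{\mathcal D}_1$, so $c_j\in\Delta_1+\Span{[a,b]}$ for all $j$. Since $c_1\notin\Delta_1$, the field $[a,b]$ and all $c_j$ lie in $\Delta_1+\Span{c_1}\subset G_0$. This contradicts both (P1) and (P2).

Finally, suppose that all $g^j_{s,l}$ vanish. Then $c_1=[\partial_{z_1^1},b^c]$ and
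\[
[a,b]\equiv[a^c,b^c]+\sum_{l=1}^m\zeta^l_{e_l}\,[\partial_{z_1^l},b^c]\quad\bmod\Delta_1 .
\]
The brackets on the right do not depend on $x_3$, and those in the sum are independent modulo $\Delta_1$. For $m\geq2$, this field cannot remain in $\Delta_1+\Span{c_1}$ as $\zeta^2_{e_2}$ varies. This proves (iii). \qed

\end{document}
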